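\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

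\title{Lower bounds and prescribed rates for approximation and learning of binary classification tasks in one o-minimal structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By results of Kinn and Petersen, a definable set that satisfies their extension assumption at every order of smoothness is approximated to accuracy $\eps$ by ReLU neural networks of size $\mathcal{O}(\eps^{-\delta})$, and learned from $N$ samples with error $\mathcal{O}(N^{-1+\delta})$, for every $\delta>0$. We show that no better rate exists, even if it may depend on the o-minimal structure. We construct one polynomially bounded o-minimal structure with the following properties. Let $n\geq 2$, and let $\phi(t)=t^{o(1)}$ be non-decreasing, with $\phi(t)\gtrsim(\log t)^5$ and $\phi(t)/\sqrt t$ non-increasing. Then the structure defines a subset of the $n$-dimensional cube, with $C^\infty$ decision boundary, whose smallest $L^p$-approximating ReLU network, of any depth and with any weights, has size of exact order $\phi(\eps^{-p})$. It also contains a class of such sets whose minimax error from $N$ noiseless uniform samples has exact order $\phi(N)/N$. Every algorithm incurs an error of at least this order on one fixed member of the class for all large $N$. The main tool makes continuum many smooth functions simultaneously o-minimal by adding entire functions to them, provided that their Taylor series are drawn from a countable family of functions.
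\end{abstract}

\section{Introduction}\label{sec:intro}

A noiseless binary classification task on the cube $Q_n:=[-1/2,1/2]^n$ is specified by the set $\Omega\subseteq Q_n$ of points with label $1$. How large a neural network must be to approximate $\chi_\Omega$, and how many samples are needed to learn it, depends on what is assumed about $\Omega$.

Kinn and Petersen \cite{KP} proposed to assume that $\Omega$ is definable in a fixed o-minimal structure. If the functions that bound the cells of $\Omega$ have $C^m$ extensions, they obtain ReLU networks of size $\mathcal{O}(\eps^{-p(n-1)/m})$ for accuracy $\eps$ in $L^p$. They also obtain the learning rate $N^{-m/(m+n-1)}$, up to an arbitrarily small loss in the exponent. When extensions exist for every $m$, the size is $\eps^{-o(1)}$ and the learning error is $N^{-1+o(1)}$.

These conclusions use only the smoothness of the boundary, and there are reasons to expect that definability gives more. In a polynomially bounded o-minimal structure, a definable smooth germ is determined by its Taylor series \cite{Miller}. In a countably generated o-minimal structure, one algorithm learns every definable set with error $\mathcal{O}((\log N)^2/N)$, see Remark \ref{rem:countable}. This suggests a question. \emph{Does each o-minimal structure come with a rate of its own that replaces the $o(1)$ terms?}

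We answer this question negatively, both for approximation and for learning.

\subsection{Our contribution}

We construct a single polynomially bounded o-minimal structure $\mathcal{S}^*$. Let $n\geq2$, and call a non-decreasing function $\phi$ a \emph{gauge} if $\phi(t)\gtrsim(\log t)^5$ and $\phi(t)/\sqrt t$ is non-increasing.

Theorem \ref{thm:approx} concerns approximation. For every gauge $\phi(t)=t^{o(1)}$, the structure $\mathcal{S}^*$ defines a set with smooth decision boundary whose minimal network size has exact order $\phi(\eps^{-p})$. Depth and weights are unrestricted, and the estimate holds for all small $\eps$. Among sets that satisfy the assumptions of \cite{KP} for every $m$, no other gauge can occur.

Theorem \ref{thm:learn} concerns learning from uniform samples. For every such gauge, $\mathcal{S}^*$ contains a class of sets with minimax error of exact order $\phi(N)/N$. Moreover, every algorithm has error $\gtrsim\phi(N)/N$ on one fixed member of the class for all large $N$. The algorithm may be designed with full knowledge of $\mathcal{S}^*$ and $\phi$.

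Both results rest on Theorem \ref{thm:tame}, which produces o-minimal structures with very many smooth generators. The idea is as follows. A criterion of Le Gal \cite{LeGal} deduces o-minimality from a condition on Taylor series at finitely many points at a time. We use sums of disjoint bumps with rational coefficients that accumulate at one point. A Taylor series of such a sum sees at most one coefficient, so continuum many sums give rise to only countably many transversality conditions. All of these can be met at once by adding suitable entire functions. A network or a learner, in contrast, has to account for every bump above the target accuracy, and the entire functions carry too little information to change this cost.

\subsection{Related work}

For classes of boundaries with finite smoothness, lower bounds for ReLU networks are proved in \cite{PV}, and the minimax theory goes back to \cite{KT}. The hard sets there need not be definable. Arbitrarily slow approximation of continuous functions is the subject of Bernstein's lethargy theorem, which has versions for neural networks \cite{ALRV}. Lower bounds for one fixed target are studied in \cite{AL} for learning and, for almost every target, in \cite{GKV} for approximation. Our probabilistic arguments are of these familiar types. Our upper bounds use bit extraction \cite{BMM,Yarotsky}.

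On the side of model theory, definable collections have finite VC dimension \cite{Laskowski}, which gives finite sample complexity for definable network architectures \cite{KCSKB}. Rolin, Speissegger, and Wilkie \cite{RSW} write any smooth function on a cube as a sum of two functions, each definable in some o-minimal structure. It follows that o-minimal structures cannot in general be amalgamated. Examples built separately for different gauges therefore do not combine into one structure.

The closest work is \cite{LeGal}, which proves the criterion we use and shows that a generic smooth function satisfies it. Analytic perturbations are used for this purpose in \cite{Rand}, and Lemma \ref{lem:generic} is a variant of the same transversality argument. Le Gal and Rolin \cite{LR} observed that a generic Taylor series at one point leaves much freedom in the behaviour near that point. Building on this, Thomas \cite{Thomas} constructed an o-minimal structure without mild parametrization. The structures in \cite{LeGal,LR} are generated by a single function, so their definable sets are easy to learn by Remark \ref{rem:countable}.

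To our knowledge, the following features are new: one structure serves for all gauges, the prescribed order is attained at all small scales, and the lower bound applies to learners that know the structure. As a by-product, Proposition \ref{prop:charts} shows that the number of $C^r$ charts needed for a definable curve can grow arbitrarily fast in $r$ within $\mathcal{S}^*$.

\section{Notation and conventions...}

\emph{In all that follows, $n\geq 2$ is an integer and $p\in[1,\infty)$.} We write $\N^*:=\{1,2,\ldots\}$ and $[r]:=\{1,\ldots,r\}$. The constants in $\lesssim$ and $\asymp$ may depend on $n$, $p$, and the gauge $\phi$. A non-negative function $h$ on $[1,\infty)$ is \emph{subpolynomial} if for every $\delta>0$ there is $C_\delta$ with $h(t)\leq C_\delta t^\delta$ for all $t\geq1$.

\subsection{... concerning sets and structures}

Lebesgue measure on $Q_n$ is denoted by $\lambda^n$. For continuous $g:\R\to\R$, put
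$$\Omega[g]:=\{x\in(-1/2,1/2)^n: x_n<g(x_1)\}.$$
Then
\begin{equation}\label{eq:symdiff}
\lambda^n(\Omega[g]\sd\Omega[h])\leq\norm{g-h}_{L^1(Q_1)}\leq\norm{g-h}_{L^\infty(Q_1)}.
\end{equation}
Let $\mathcal{K}_{m,n}^B$ be the class of $m$-traceable sets with the $(m,B)$-extension property \cite[Definition 3.1]{KP}. These sets are built one coordinate at a time from graphs and bands of functions that extend to the cube with $W^{m,\infty}$ norm at most $B$. In particular, if $g$ is smooth and $\abs{g}<1/2$ on $Q_1$, then $\Omega[g]\in\mathcal{K}_{m,n}^B$ for $B\geq\max\{1/2,\norm{g}_{W^{m,\infty}(Q_1)}\}$. We set
$$\mathcal{K}_n^\infty:=\bigcap_{m\geq1}\bigcup_{B>0}\mathcal{K}_{m,n}^B.$$

The \emph{structure generated} by a family of functions consists of the sets that are first-order definable, with real parameters, from $+$, $\cdot$, $<$, and these functions. It is \emph{o-minimal} if its subsets of $\R$ are finite unions of points and intervals. It is \emph{polynomially bounded} if every definable function $\R\to\R$ is bounded by a power of $x$ as $x\to\infty$.

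\subsection{... concerning neural networks and learning}

Networks are feed-forward with activation $\rho(x)=\max\{0,x\}$, and $\size(\Phi)$ counts the non-zero weights and biases, as in \cite{KP}. For measurable $\Omega\subseteq Q_n$, define
$$W_p(\Omega,\eps):=\min\{\size(\Phi):\norm{\Phi-\chi_\Omega}_{L^p(Q_n)}\leq\eps\}.$$
The minimum ranges over networks of every depth, with arbitrary real weights. We write $\clip(x):=\rho(x)-\rho(x-1)$.

An \emph{algorithm} $\mathcal{A}$ is a sequence of measurable maps $\mathcal{A}_N:(Q_n\times\{0,1\})^N\to L^2(Q_n)$. For independent uniform points $X_1,\ldots,X_N\in Q_n$, its risk and the minimax error of a class $\mathcal{H}$ are
$$\mathcal{R}_N(\mathcal{A},\Omega):=\mathbb{E}\norm{\mathcal{A}_N((X_i,\chi_\Omega(X_i))_{i=1}^N)-\chi_\Omega}_{L^2(Q_n)}^2,
\qquad
\eps_N(\mathcal{H}):=\inf_{\mathcal{A}}\sup_{\Omega\in\mathcal{H}}\mathcal{R}_N(\mathcal{A},\Omega).$$
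For $\{0,1\}$-valued predictions, the risk is the expected misclassification error.

\section{Main results}\label{sec:main}

We begin with the class of rates.

\begin{definition}
A \emph{gauge} is a non-decreasing function $\phi:[1,\infty)\to[1,\infty)$ such that $\phi(t)/\sqrt t$ is non-increasing and $\phi(t)\geq c(\log t)^5$ for some $c>0$.
\end{definition}

After a change on a bounded interval, $(\log t)^5$, $\exp(\sqrt{\log t})$, and $t^{1/\log\log t}$ are subpolynomial gauges.

\emph{In Section \ref{sec:bumps} we construct a polynomially bounded o-minimal structure $\mathcal{S}^*$, independent of $n$, $p$, and $\phi$, for which the next two theorems hold.}

\begin{theorem}\label{thm:approx}
For a gauge $\phi$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The gauge $\phi$ is subpolynomial.
\item There is a set $\Omega\in\mathcal{K}_n^\infty$, definable in $\mathcal{S}^*$, such that for every $p$ and all sufficiently small $\eps>0$,
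$$W_p(\Omega,\eps)\asymp\phi(\eps^{-p}).$$
\end{enumerate}
In (ii), one can take $\Omega=\Omega[g]$ with $g\in C^\infty(\R)$.
\end{theorem}

The lower bound applies in particular to the networks of bounded depth used in \cite{KP}. The matching upper bound uses networks of bounded width and growing depth.

\begin{theorem}\label{thm:learn}
Let $\phi$ be a subpolynomial gauge. There are numbers $B_m>0$ and a class $\mathcal{H}_\phi\subseteq\bigcap_{m\geq1}\mathcal{K}_{m,n}^{B_m}$ of sets $\Omega[g]$, with $g\in C^\infty(\R)$, each definable in $\mathcal{S}^*$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\eps_N(\mathcal{H}_\phi)\asymp\phi(N)/N$ for all sufficiently large $N$.
\item For every algorithm $\mathcal{A}$ there is $\Omega\in\mathcal{H}_\phi$ with
$$\mathcal{R}_N(\mathcal{A},\Omega)\geq 2^{-13}\,\frac{\phi(N)}{N}\qquad\text{for all sufficiently large }N.$$
\end{enumerate}
Conversely, a gauge is subpolynomial if (i) holds for some subclass of an intersection $\bigcap_{m\geq 1}\mathcal{K}_{m,n}^{B_m}$.
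\end{theorem}

The members of $\mathcal{H}_\phi$ are definable individually. The class is not a definable collection, since its VC dimension is infinite. If only lower bounds are wanted, the regularity of the gauge can be dropped.

\begin{corollary}\label{cor:norate}
Let $h:[1,\infty)\to[1,\infty)$ be subpolynomial.
\begin{enumerate}[label=(\roman*)]
\item Some $\Omega\in\mathcal{K}_n^\infty$ definable in $\mathcal{S}^*$ satisfies $W_p(\Omega,\eps)/h(1/\eps)\to\infty$ as $\eps\to0$, for every $p$.
\item For every algorithm $\mathcal{A}$, some $\Omega\in\mathcal{K}_n^\infty$ definable in $\mathcal{S}^*$ satisfies $N\mathcal{R}_N(\mathcal{A},\Omega)/h(N)\to\infty$ as $N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\phi(t):=\sup_{s\geq1}h(s)(1+\log s)^5\min\{1,\sqrt{t/s}\}$. For $0<\delta\leq1/2$ we have $s^\delta\min\{1,\sqrt{t/s}\}\leq t^\delta$, so $\phi$ is finite and subpolynomial. Each term in the supremum has the two monotonicity properties of a gauge, and $\phi(t)\geq h(t)(1+\log t)^5$. Now apply Theorems \ref{thm:approx} and \ref{thm:learn}.
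\end{proof}

We turn to the source of the structure $\mathcal{S}^*$.

\begin{definition}
For $\mathcal{G}\subseteq C^\infty(\R)$, let $\mathcal{F}(\mathcal{G})$ be the set of $f\in C^\infty(\R)$ such that for every $x\in\R$ some $g\in\mathcal{G}$ has the same Taylor series at $x$ as $f$. Further, let $\mathcal{E}$ be the set of entire functions
$$a(x)=\sum_{k\geq0}c_k\frac{x^k}{k!},\qquad c_k\in[-1/16,1/16].$$
\end{definition}

\begin{theorem}\label{thm:tame}
Let $\mathcal{G}\subseteq C^\infty(\R)$ be countable. There is a map $\mathcal{F}(\mathcal{G})\to\mathcal{E}$, $f\mapsto a_f$, such that the functions
$$(f+a_f)|_{[-1,1]},\qquad f\in\mathcal{F}(\mathcal{G}),$$
together generate a polynomially bounded o-minimal structure.
\end{theorem}

Section \ref{sec:prelim} collects the cited results and three elementary lemmas. Theorem \ref{thm:tame} is proved in Section \ref{sec:omin}. Section \ref{sec:bumps} introduces $\mathcal{S}^*$ and its hard sets. Sections \ref{sec:approx} and \ref{sec:learn} prove Theorems \ref{thm:approx} and \ref{thm:learn}, respectively.

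\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\cite{LeGal}]
A function $F\in C^\infty(\R)$ is \emph{strongly transcendental} if for all $q\geq1$ and all pairwise distinct $x_1,\ldots,x_q\in\R$ there is a constant $C$ such that, for every $m\geq0$,
$$\trdeg_\Q\Q\big(x_\nu,\,F^{(\mu)}(x_\nu):\nu\in[q],\ 0\leq\mu\leq m\big)\geq q(m+2)-C.$$
\end{definition}

\begin{theorem}[{Le Gal \cite[Theorem 1.2]{LeGal}}]\label{thm:legal}
If $F$ is strongly transcendental, then $F|_{[0,1]}$ generates a polynomially bounded o-minimal structure.
\end{theorem}

\begin{theorem}[{Mycielski \cite{Mycielski}, see \cite[Theorem 19.1]{Kechris}}]\label{thm:mycielski}
Let $E$ be a non-empty Polish space without isolated points, and let $Y_r\subseteq E^{r+1}$ be comeagre for each $r\geq1$. Then there is a Cantor set $P\subseteq E$ such that, for every $r$, all tuples of $r+1$ distinct elements of $P$ belong to $Y_r$.
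\end{theorem}

\begin{theorem}[Haussler \cite{Haussler}]\label{thm:haussler}
Let $\mu$ be a probability measure and $0<\eta\leq1$. A class of measurable sets with VC dimension $d<\infty$ has an $\eta$-net for the distance $\mu(A\sd B)$ with at most $e(d+1)(2e/\eta)^d$ elements.
\end{theorem}

We also use Hoeffding's inequality in the following form. If $Z_1,\ldots,Z_M$ are independent, take values in $[0,1]$, and have mean $1/2$, then
\begin{equation}\label{eq:hoeffding}
\mathbb{P}(Z_1+\cdots+Z_M\leq M/4)\leq e^{-M/8}.
\end{equation}

\begin{lemma}\label{lem:vc}
There is $C_n$ such that, for every integer $W\geq1$, the sets $\{\Phi\geq1/2\}\subseteq\R^n$ with $\size(\Phi)\leq W$ form a class of VC dimension at most $C_nW^2$.
\end{lemma}

\begin{proof}
Delete the hidden neurons whose incoming weights and bias all vanish. At most $W$ hidden neurons remain, so there are at most $(W+n+2)^{2W}$ patterns for the positions of the non-zero weights. For a fixed pattern, the test $\Phi(x)\geq1/2$ uses $W$ real parameters and $\mathcal{O}(W)$ arithmetic operations and comparisons. Goldberg and Jerrum \cite{GJ} show that a class with $k$ real parameters and a membership test of $t$ such operations has VC dimension $\mathcal{O}(kt)$. Each pattern therefore has VC dimension at most some $d\asymp W^2$. If the union over all patterns shatters $M\geq d$ points, Sauer's lemma gives $2^M\leq(W+n+2)^{2W}(eM/d)^d$. Hence $M\lesssim W^2$.
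\end{proof}

Through the coefficients $c_k$, we identify $\mathcal{E}$ with $[-1/16,1/16]^{\N}$ in the product topology. This is a Polish space without isolated points, and convergence in it implies locally uniform convergence of all derivatives. For $a\in\mathcal{E}$, all derivatives of $a$, including $a$ itself, are bounded by $e^{1/2}/16<1/8$ on $Q_1$. Its Taylor polynomial $b$ of degree $d$ satisfies
\begin{equation}\label{eq:taylor}
\norm{a-b}_{L^\infty(Q_1)}\leq2^{-d}/16.
\end{equation}

\begin{lemma}\label{lem:net}
For $0<\delta<1/2$, the set $\mathcal{E}$ has a $\delta$-net $\mathcal{E}_\delta\subseteq\mathcal{E}$ in $L^\infty(Q_1)$ with $\log\abs{\mathcal{E}_\delta}\lesssim\log^2(1/\delta)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:taylor} with $d=\lceil\log_2(1/\delta)\rceil$, and round $c_0,\ldots,c_d$ towards zero to multiples of $\delta/4$.
\end{proof}

\begin{lemma}\label{lem:select}
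Let $\mathcal{M}$ be a finite non-empty family of measurable subsets of $Q_n$. Let $\hat H\in\mathcal{M}$ make the fewest mistakes on $N$ independent uniform points labelled by $\Omega$, with ties broken in a fixed order. Then
$$\mathbb{E}\,\lambda^n(\hat H\sd\Omega)\leq2\min_{H\in\mathcal{M}}\lambda^n(H\sd\Omega)+\frac{2\log\abs{\mathcal{M}}}{N}.$$
\end{lemma}

\begin{proof}
Let $e_H:=\lambda^n(H\sd\Omega)$, and let $B_H$ be the number of mistakes of $H$. Then
$$\mathbb{E}e^{-B_H}=(1-(1-e^{-1})e_H)^N\leq e^{-Ne_H/2}.$$
Summing over $H$ gives $\mathbb{E}\exp(Ne_{\hat H}/2-B_{\hat H})\leq\abs{\mathcal{M}}$. Conclude with Jensen's inequality and $\mathbb{E}B_{\hat H}\leq N\min_He_H$.
\end{proof}

\section{O-minimal structures with many smooth generators}\label{sec:omin}

\emph{In this section, $\mathcal{G}\subseteq C^\infty(\R)$ is countable.} Theorem \ref{thm:legal} deals with one function, so we place finitely many functions side by side on the real line.

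Fix a smooth function $\theta$ with compact support in $(-2,2)$ and $\theta=1$ on $[-1,1]$. For $r\geq1$, put $\theta_i:=\theta(\cdot-4i)$ for $i\in[r]$, and $\theta_0:=1-\theta_1-\cdots-\theta_r$. For a tuple $\mathbf{a}=(a_0,\ldots,a_r)$ of smooth functions, define
$$(L\mathbf{a})(x):=\sum_{i=0}^r\theta_i(x)\,a_i(x-4i).$$
Finally, consider the countable set
$$\mathcal{G}_r:=\{0\}\cup\{\theta_i\,g(\cdot-4i):g\in\mathcal{G},\ i\in[r]\}.$$
The point of the next lemma is that the set $Y_r$ does not depend on $h$.

\begin{lemma}\label{lem:generic}
There is a comeagre set $Y_r\subseteq\mathcal{E}^{r+1}$ such that $h+L\mathbf{a}$ is strongly transcendental for all $\mathbf{a}\in Y_r$ and all $h\in\mathcal{F}(\mathcal{G}_r)$.
\end{lemma}

\begin{proof}
Fix the following data, for which there are countably many choices:
\begin{enumerate}[label=(\roman*)]
\item integers $q,l\geq1$ and $m\geq0$, with $d:=q(m+1)$;
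\item functions $g_1,\ldots,g_q\in\mathcal{G}_r$;
\item a real algebraic set $V\subseteq\R^{q+d}$, defined over $\Q$, with $\dim V<d$.
\end{enumerate}
Let $\Delta\subseteq\R^q$ be the open set of tuples with distinct entries. Let $\Delta_l$ be the compact set of $x\in[-l,l]^q$ whose entries differ pairwise by at least $1/l$. Put
$$J(x,\mathbf{a}):=\Big(x,\big((g_\nu+L\mathbf{a})^{(\mu)}(x_\nu)\big)_{\nu\in[q],\,0\leq\mu\leq m}\Big)\in\R^{q+d}$$
and
$$Z:=\{\mathbf{a}\in\mathcal{E}^{r+1}:J(x,\mathbf{a})\in V\text{ for some }x\in\Delta_l\}.$$
The set $Z$ is closed because $J$ is continuous and $\Delta_l$ is compact. We claim that it has empty interior.

Suppose that $\mathbf{a}$ is an interior point. By density, we may assume that all coefficients of its entries lie in $(-1/16,1/16)$. Let $U$ be the vector space of $(r+1)$-tuples of polynomials of degree less than $d$. Then $\mathbf{a}+\mathbf{u}\in Z$ for all sufficiently small $\mathbf{u}\in U$.

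For fixed $x\in\Delta$, the linear map that sends $\mathbf{u}$ to the $m$-jets of $L\mathbf{u}$ at $x_1,\ldots,x_q$ is onto $\R^d$. Indeed, since $\sum_i\theta_i=1$, we can choose for each $\nu$ an index $i(\nu)$ with $\theta_{i(\nu)}(x_\nu)\neq0$. Hermite interpolation lets us prescribe the $m$-jets of each $u_i(\cdot-4i)$ at all $q$ points. At $x_\nu$, we prescribe the target jet divided by the jet of $\theta_i$ if $i=i(\nu)$, and the zero jet otherwise.

It follows that
$$\Psi:\Delta\times U\to\R^{q+d},\qquad\Psi(x,\mathbf{u}):=J(x,\mathbf{a}+\mathbf{u}),$$
is a submersion: it preserves $x$, and for fixed $x$ it maps $U$ affinely onto $\{x\}\times\R^d$. The set $V$ is a finite union of smooth submanifolds of codimension greater than $q$. Thus $\Psi^{-1}(V)$ is a finite union of submanifolds of dimension less than $\dim U$, and its projection to $U$ has measure zero. But this projection contains all small $\mathbf{u}$. This contradiction proves the claim.

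Let $Y_r$ be the complement of the union of all the sets $Z$. Take $\mathbf{a}\in Y_r$, $h\in\mathcal{F}(\mathcal{G}_r)$, $x\in\Delta$, and $m\geq0$. Choose $g_\nu\in\mathcal{G}_r$ with the same Taylor series as $h$ at $x_\nu$. Then $z:=J(x,\mathbf{a})$ lists the points $x_\nu$ and the $m$-jets of $h+L\mathbf{a}$ at them. The rational polynomials that vanish at $z$ define a real algebraic set of dimension at most $\trdeg_\Q\Q(z)$, and this set contains $z$. Since $\mathbf{a}\in Y_r$, we get
$$\trdeg_\Q\Q(z)\geq d=q(m+2)-q.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
Apply Theorem \ref{thm:mycielski} to $\mathcal{E}$ and the sets $Y_r$, obtaining a Cantor set $P\subseteq\mathcal{E}$. Since $C^\infty(\R)$ has the cardinality of the continuum, there is an injection $\mathcal{F}(\mathcal{G})\to P$, $f\mapsto a_f$.

A formula mentions only finitely many generators. It therefore suffices to show that, for distinct $f_1,\ldots,f_r\in\mathcal{F}(\mathcal{G})$, the functions $(f_i+a_{f_i})|_{[-1,1]}$ are definable in a common polynomially bounded o-minimal structure.

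Choose $a_0\in P$ different from all $a_{f_i}$. Then $\mathbf{a}:=(a_0,a_{f_1},\ldots,a_{f_r})\in Y_r$. The function
$$h:=\sum_{i=1}^r\theta_i\,f_i(\cdot-4i)$$
belongs to $\mathcal{F}(\mathcal{G}_r)$, because $\theta_1,\ldots,\theta_r$ have disjoint compact supports. By Lemma \ref{lem:generic}, $F:=h+L\mathbf{a}$ is strongly transcendental. So is $x\mapsto F((4r+1)x)$, since this rescaling multiplies points and derivatives by non-zero rational numbers. By Theorem \ref{thm:legal}, $F|_{[0,4r+1]}$ generates a polynomially bounded o-minimal structure. Finally,
$$F(x+4i)=f_i(x)+a_{f_i}(x)\qquad\text{for }x\in[-1,1],\ i\in[r].\qedhere$$
\end{proof}

\section{Definable sets with independent bumps}\label{sec:bumps}

Let
$$\psi(s):=\exp\Big(-\frac{1}{(s-1/4)(3/4-s)}\Big)\quad\text{for }1/4<s<3/4,$$
and $\psi(s):=0$ elsewhere. Then $\psi$ is smooth, $0\leq\psi\leq1$, and $\psi(1-s)=\psi(s)$. Put $\gamma:=\int\psi$.

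For $j\geq1$, divide $(2^{-j-1},2^{-j})$ into $4^j$ open intervals of length $w_j:=2^{-3j-1}$, called the \emph{slots of level $j$}. Enumerate all slots as $I_1,I_2,\ldots$ in order of increasing level. If $I_k=(\xi,\xi+w_j)$ has level $j$, then $4^{j-1}\leq k\leq4^{j+1}$, and we set
$$\psi_k(x):=\frac{1}{\gamma w_j}\,\psi\Big(\frac{x-\xi}{w_j}\Big).$$
The function $\psi_k$ has compact support in $I_k$ and integral $1$. Moreover, $\norm{\psi_k^{(m)}}_{L^\infty}\leq C_mk^{3(m+1)/2}$.

Let $v=(v_k)_{k\geq1}$ be a sequence of non-negative rational numbers that is \emph{rapidly decreasing}, meaning that $v_k=\mathcal{O}(k^{-r})$ for every $r$. Then
$$f_v:=\sum_{k\geq1}v_k\psi_k$$
converges uniformly with all derivatives. We call $v$ \emph{admissible} if, in addition, $f_v\leq1/8$. This can always be arranged by replacing finitely many terms by zero.

On $I_k$ we have $f_v=v_k\psi_k$. At a point that lies in no slot, including the origin, termwise differentiation shows that all derivatives of $f_v$ vanish. Therefore
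$$f_v\in\mathcal{F}(\mathcal{G}^*),\qquad\text{where }\mathcal{G}^*:=\{c\,\psi_k:c\in\Q,\ k\geq1\}.$$

\begin{definition}
Let $\mathcal{S}^*$ be the polynomially bounded o-minimal structure that Theorem \ref{thm:tame} provides for $\mathcal{G}^*$.
\end{definition}

\emph{Fix an admissible sequence $v$.} For $\omega\in\{0,1\}^{\N^*}$, the sequence $\omega v:=(\omega_kv_k)_k$ is again admissible. For $a\in\mathcal{E}$, put
$$\Omega_{\omega,a}:=\Omega[f_{\omega v}+a],\qquad
R_k^a:=\{x\in(-1/2,1/2)^n:a(x_1)\leq x_n<a(x_1)+v_k\psi_k(x_1)\}.$$

\begin{lemma}\label{lem:family}
The following hold for all $\omega$ and all $a,b\in\mathcal{E}$.
\begin{enumerate}[label=(\roman*)]
\item The sets $\Omega[a],R_1^a,R_2^a,\ldots$ are pairwise disjoint, $\lambda^n(R_k^a)=v_k$, and
$$\Omega_{\omega,a}=\Omega[a]\cup\bigcup_{k:\,\omega_k=1}R_k^a.$$
\item $\lambda^n(\Omega_{\omega,a}\sd\Omega_{\omega,b})\leq\norm{a-b}_{L^\infty(Q_1)}$.
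\item $\Omega_{\omega,a}\in\mathcal{K}_{m,n}^{B_m}$ for every $m$, where $B_m:=1/2+\norm{f_v}_{W^{m,\infty}(Q_1)}$.
\item There is $a(\omega)\in\mathcal{E}$ such that $\Omega_{\omega,a(\omega)}$ is definable in $\mathcal{S}^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The slots are disjoint subsets of $Q_1$, and $\abs{a}+f_v<1/4$ on $Q_1$. This gives (i) and, together with the bounds on the derivatives of $a$, also (iii). Part (ii) follows from \eqref{eq:symdiff}. For (iv), take $a(\omega):=a_f$ with $f=f_{\omega v}$.
\end{proof}

We have no control over how $a(\omega)$ depends on $\omega$. The lower bounds in Sections \ref{sec:approx} and \ref{sec:learn} are therefore proved for all $a\in\mathcal{E}$ at once. The words \emph{almost every $\omega$} refer to independent fair coin tosses $\omega_k$.

\subsection{Connection with smooth parametrizations}

By the o-minimal Yomdin--Gromov lemma \cite{PW}, a bounded definable curve is covered, for every $r$, by finitely many charts of bounded $C^r$ norm. In $\mathcal{S}^*$ there is no bound on the growth of their number. This is not needed for the main theorems.

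\begin{proposition}\label{prop:charts}
Let $(K_r)_{r\geq1}$ be a sequence of positive integers. There is $g\in C^\infty(\R)$, with $g|_{Q_1}$ definable in $\mathcal{S}^*$, such that for all large $r$ the graph of $g|_{Q_1}$ is not the union of the images of $K_r$ maps $\sigma\in C^r([0,1],\R^2)$ whose coordinates have $W^{r,\infty}$ norm at most $1$.
\end{proposition}

\begin{proof}
Choose $j_1<j_2<\cdots$ with $2^{j_r}/j_r\geq r^3K_r$. Put $v_k:=2^{-rj_r}w_{j_r}$ if $I_k$ has level $j_r$, and $v_k:=0$ on the other levels. After finitely many levels are discarded, $v$ is admissible. Let $g:=f_v+a$ with $a:=a_{f_v}$. Fix a large $r$ and write $j:=j_r$. The bumps of level $j$ have a common height $\eta\geq2^{-rj}$.

Suppose that $K_r$ maps $\sigma=(\sigma_1,\sigma_2)$ as in the statement exist. Divide $[0,1]$ into $16\cdot2^j$ equal intervals. On each such interval $T$, the coordinates of $\sigma$ are within $\eta/16$ of polynomials $P_1,P_2$ of degree less than $r$. Let $b$ be the Taylor polynomial of $a$ of degree $rj$. By \eqref{eq:taylor} and $\abs{b'}\leq1$ on $[-1,1]$, the polynomial $P_2-b(P_1)$ is within $3\eta/16$ of $f_v\circ\sigma_1$ on $T$. Its degree is at most $r^2j$, and it crosses the value $\eta/2$ at least twice for each slot of level $j$ contained in the interval $\sigma_1(T)$. So $\sigma_1(T)$ meets at most $r^2j/2+2\leq3r^2j$ such slots. Hence $4^j\leq48K_r2^jr^2j$, which is false for $r>48$.
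\end{proof}

\section{ReLU neural network approximation at a prescribed rate}\label{sec:approx}

If $\Omega\in\mathcal{K}_n^\infty$, then \cite[Theorem 3.3]{KP} gives $W_1(\Omega,\eps)=\mathcal{O}(\eps^{-(n-1)/m})$ for every $m$. Thus (ii) implies (i) in Theorem \ref{thm:approx}. It remains to prove the converse.

\emph{Let $\phi$ be a subpolynomial gauge.} For $j$ with $2^j>\phi(1)$, let $t_j$ be the least positive integer with $\phi(t_j)\geq2^j$. Then $t_j\geq2$, and the monotonicity of $\phi(t)/\sqrt t$ gives
\begin{equation}\label{eq:tj}
2^j\leq\phi(t_j)<\sqrt2\cdot2^j,\qquad t_{j+1}>2t_j.
\end{equation}
Set $v_k:=4^{-j}/t_j$ if $I_k$ has level $j\geq j_0$, and $v_k:=0$ on lower levels. Since $\phi$ is subpolynomial, $t_j$ grows faster than every power of $2^j$. So $v$ is admissible once $j_0$ is large, and we fix such a $j_0$. For each $a\in\mathcal{E}$, the $4^j$ regions $R_k^a$ of level $j\geq j_0$ have total volume $1/t_j$.

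\subsection{The lower bound}

\begin{proposition}\label{prop:vclower}
For $j\geq j_0$, let $\mathcal{C}_j$ be a class of measurable subsets of $Q_n$ with VC dimension at most $4^j/80$. For almost every $\omega$, the following holds for all sufficiently large $j$:
$$\lambda^n(C\sd\Omega_{\omega,a})\geq\frac{1}{16t_j}\qquad\text{for all }C\in\mathcal{C}_j\text{ and all }a\in\mathcal{E}.$$
\end{proposition}

\begin{proof}
Fix $j$, put $\delta:=1/(16t_j)$, and let $b\in\mathcal{E}_\delta$. Let $\mu$ be the uniform distribution on the union of the regions $R_k^b$ of level $j$. By Theorem \ref{thm:haussler}, the class $\mathcal{C}_j$ has a $1/8$-net for $\mu$ with at most $e^{1+5\cdot4^j/80}=e^{1+4^j/16}$ elements.

Consider a set $C$ in this net, and let $y_k$ be the fraction of $R_k^b$ that it covers. The fraction of $R_k^b$ that $C$ misclassifies is $y_k$ if $\omega_k=0$ and $1-y_k$ if $\omega_k=1$. So $\mu(C\sd\Omega_{\omega,b})$ is an average of $4^j$ independent $[0,1]$-valued variables with mean $1/2$. By \eqref{eq:hoeffding}, it exceeds $1/4$ except with probability $e^{-4^j/8}$.

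Take a union bound over the net and over $b$. Except with probability $\abs{\mathcal{E}_\delta}e^{1-4^j/16}$, all $C\in\mathcal{C}_j$ and $b\in\mathcal{E}_\delta$ satisfy $\mu(C\sd\Omega_{\omega,b})\geq1/8$, and hence
$$\lambda^n(C\sd\Omega_{\omega,b})\geq\frac{1}{8t_j}.$$
Lemma \ref{lem:family}(ii) then gives the claimed inequality for every $a\in\mathcal{E}$. By Lemma \ref{lem:net} and \eqref{eq:tj}, we have $\log\abs{\mathcal{E}_\delta}\lesssim\log^2t_j\lesssim\phi(t_j)\lesssim2^j$. The exceptional probabilities are therefore summable, and the Borel--Cantelli lemma applies.
\end{proof}

Put $c_n:=(80C_n)^{-1/2}$, and let $\mathcal{C}_j$ consist of the sets $Q_n\cap\{\Phi\geq1/2\}$ with $\size(\Phi)\leq c_n2^j$. By Lemma \ref{lem:vc}, Proposition \ref{prop:vclower} applies. \emph{Fix $\omega$ for which its conclusion holds, and let $\Omega:=\Omega_{\omega,a(\omega)}$.} By Lemma \ref{lem:family}, this set belongs to $\mathcal{K}_n^\infty$ and is definable in $\mathcal{S}^*$.

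Suppose that $\norm{\Phi-\chi_\Omega}_{L^p(Q_n)}\leq\eps$, with $\eps$ small. By Markov's inequality, the set $\{\Phi\geq1/2\}$ misclassifies a volume of at most $(2\eps)^p$. Let $j$ be the largest index with $16t_j<(2\eps)^{-p}$. Then $\size(\Phi)>c_n2^j$ and $t_{j+1}\geq2^{-p-4}\eps^{-p}$. With \eqref{eq:tj}, we obtain
\begin{equation}\label{eq:lower}
W_p(\Omega,\eps)\gtrsim2^j\gtrsim\phi(t_{j+1})\gtrsim\phi(\eps^{-p}).
\end{equation}

\begin{remark}
Only the VC dimension of the networks was used. Consider any increasing sequence of classes of finite VC dimension, such as the decision sets of networks of growing size with a fixed definable activation function. Take for $\mathcal{C}_j$ the union of those classes whose VC dimension is at most $4^j/80$. We obtain a set definable in $\mathcal{S}^*$ such that, for small $\eps$, every class in the sequence that approximates it up to volume $\eps$ has VC dimension $\gtrsim\phi(1/\eps)^2$.
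\end{remark}

\subsection{The upper bound}

It is convenient to describe networks of bounded width as programs. A \emph{program of length $T$} works on a number of real registers that is bounded in terms of $n$ only. It consists of $T$ assignments $z\leftarrow\ell$ or $z\leftarrow\rho(\ell)$, where $\ell$ is an affine function of the registers. Since $z=\rho(z)-\rho(-z)$, each assignment is carried out by a layer of bounded width. So the program is realized by a network of size $\mathcal{O}(T)$.

A minimum or a clipping costs $\mathcal{O}(1)$ assignments. A continuous piecewise affine function of one variable with $b\geq1$ breakpoints costs $\mathcal{O}(b)$. The results of successive subprograms can be added into one register.

\begin{lemma}\label{lem:polylog}
Let $0<\delta<1/2$. Every $a\in\mathcal{E}$ is approximated within $\delta$ on $Q_1$ by a program of length $\mathcal{O}(\log^2(1/\delta))$. The function $\psi$ is approximated within $\delta$ on $[0,1]$ by a $[0,1]$-valued program $\tilde\psi$ of length $\mathcal{O}(\log^4(1/\delta))$.
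\end{lemma}

\begin{proof}
For $M\geq1$, multiplication on $[-M,M]^2$ is approximated within $\delta$ by a network of width at most $5$ and depth $\mathcal{O}(\log(M/\delta))$ \cite[Proposition III.3]{EPGB}. Consider a polynomial of degree $d\geq1$ whose coefficients are bounded by $M$. On $[-1,1]$, the errors in Horner's scheme add up without amplification. So the polynomial is approximated there within $\delta$ by a program of length $\mathcal{O}(d\log(dM/\delta))$. Together with \eqref{eq:taylor}, this proves the first claim.

The function $\psi$ is of Gevrey class $2$, and so is $\vartheta\mapsto\psi(\cos\vartheta)$ \cite[Section 1.4]{Rodino}. That is, their $m$-th derivatives are bounded by $C^{m+1}(m!)^2$. Integration by parts bounds the $k$-th Chebyshev coefficient of $\psi$ by $2C^{m+1}(m!)^2k^{-m}$ for every $m$. Choosing $m$ as a small multiple of $\sqrt k$ gives the bound $\mathcal{O}(e^{-c\sqrt k})$. Hence a truncation of the Chebyshev series at a degree $d\asymp\log^2(1/\delta)$ has error at most $\delta/2$. Its coefficients in the monomial basis are $\mathcal{O}(3^d)$, so it is approximated within $\delta/2$ by a program of length $\mathcal{O}(d^2)$. Finally, apply $\clip$.
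\end{proof}

The next lemma stores the $4^j$ bits of one level in $2^j$ weights.

\begin{lemma}\label{lem:level}
Let $j\geq1$, $0<\delta<1/2$, and $\beta_0,\ldots,\beta_{4^j-1}\in\{0,1\}$. The function $y\mapsto\sum_i\beta_i\psi(y-i)$ is approximated within $\delta$ on $\R$ by a program of length $\mathcal{O}(2^j+\log^4(1/\delta))$.
\end{lemma}

\begin{proof}
Put $b:=2^j$. First replace $y$ by the nearest point of $[0,b^2]$, which does not change the target value. Starting from $\tau=y$, apply the folds $\tau\leftarrow\min\{\tau,2^l-\tau\}$ for $l=2j,2j-1,\ldots,0$. The result is $\tau=\dist(y,\Z)$. By the symmetry of $\psi$, the target equals $\beta_i\psi(\tau)$ for $y\in[i,i+1]$.

For $0\leq q<b$, let
$$z_q:=2\sum_{r=0}^{b-1}\beta_{qb+r}\,4^{-r-1}.$$
Two piecewise affine functions with $\mathcal{O}(b)$ breakpoints return $q$ and $z_q$ whenever $y\in[qb+1/4,(q+1)b-1/4]$. Store their values in registers $q$ and $z$, and set $G\leftarrow0$. Let $\Lambda$ be the trapezoid function that equals $1$ on $[1/4,3/4]$ and vanishes outside $[0,1]$. For $r=0,\ldots,b-1$, execute
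$$\beta\leftarrow\clip(3z-1/2),\qquad z\leftarrow4z-2\beta,\qquad G\leftarrow G+\min\{\beta,\Lambda(y-qb-r)\}.$$

Suppose that $y\in[i+1/4,i+3/4]$ for an integer $i$. By induction, at the start of step $r$ we have
$$z=2\sum_{s=r}^{b-1}\beta_{qb+s}\,4^{r-s-1}.$$
Indeed, this number is at most $1/6$ if $\beta_{qb+r}=0$ and at least $1/2$ otherwise. So step $r$ finds $\beta=\beta_{qb+r}$ and shifts the expansion by one digit. At the end, $G=\beta_i$.

The program returns $\min\{\clip(G),\tilde\psi(\tau)\}$. On $[i+1/4,i+3/4]$, this equals $\beta_i\tilde\psi(\tau)$. At all other points $\psi(\tau)=0$, and the output lies in $[0,\delta]$.
\end{proof}

Let $g:=f_{\omega v}+a(\omega)$, so that $\Omega=\Omega[g]$. The part of $f_{\omega v}$ on level $j\geq j_0$ has the form
$$\eta_j\sum_i\beta_i\psi(y-i),\qquad y=\frac{x_1-2^{-j-1}}{w_j},\qquad\eta_j=\frac{2^{j+1}}{\gamma t_j}.$$
The sum $\eta:=\sum_j\eta_j$ is finite.

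Put $t:=\eps^{-p}$ with $\eps$ small, and let $J$ be the largest index with $t_J<8t$. By \eqref{eq:tj}, the levels above $J$ have total $L^1$ norm at most $2/t_{J+1}\leq1/(4t)$. Apply Lemma \ref{lem:level} to the levels $j_0,\ldots,J$ and Lemma \ref{lem:polylog} to $a(\omega)$, each with $\delta:=1/(4(1+\eta)t)$. Adding the results gives a program $\tilde g$ with $\norm{\tilde g-g}_{L^1(Q_1)}\leq1/(2t)$. Since $2^J\leq\phi(8t)\leq\sqrt8\,\phi(t)$ and $J\lesssim\log t$, its length is
$$\lesssim2^J+J\log^4t\lesssim\phi(t).$$

The network $\Phi(x):=\clip(2t(\tilde g(x_1)-x_n))$ takes values in $[0,1]$. On $Q_n$, it agrees with $\chi_{\Omega[\tilde g]}$ outside a set of volume at most $1/(2t)$. By \eqref{eq:symdiff},
$$\norm{\Phi-\chi_\Omega}_{L^p(Q_n)}^p\leq\norm{\Phi-\chi_\Omega}_{L^1(Q_n)}\leq1/t=\eps^p.$$
Thus $W_p(\Omega,\eps)\lesssim\phi(\eps^{-p})$. Together with \eqref{eq:lower}, this proves Theorem \ref{thm:approx}.

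\section{Convergence rates for statistical learning in $\mathcal{S}^*$}\label{sec:learn}

If $\mathcal{H}\subseteq\mathcal{K}_{m,n}^{B_m}$ for every $m$, then \cite[Theorem 3.5]{KP} with $p=1$ gives $\eps_N(\mathcal{H})=\mathcal{O}(N^{-1+\delta})$ for every $\delta>0$. This proves the last statement of Theorem \ref{thm:learn}.

\emph{Let $\phi$ be a subpolynomial gauge.} We now use a different sequence $v$. For $u=1,2,\ldots$ in turn, list the value $2^{-u}$ exactly $M_u:=\lceil\phi(2^u)\rceil$ times. If $v_k=2^{-u}$, then $k\leq uM_u=2^{o(u)}$, so $v$ is rapidly decreasing. Replace finitely many terms by zero to make it admissible, and define
$$\mathcal{H}_\phi:=\{\Omega_{\omega,a(\omega)}:\omega\in\{0,1\}^{\N^*}\}.$$
By Lemma \ref{lem:family}, its members are definable in $\mathcal{S}^*$ and belong to $\bigcap_m\mathcal{K}_{m,n}^{B_m}$.

\begin{proposition}\label{prop:learnlower}
Let $\mathcal{A}$ be an algorithm. For almost every $\omega$, the following holds for all sufficiently large $N$:
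$$\mathcal{R}_N(\mathcal{A},\Omega_{\omega,a})\geq2^{-13}\phi(N)/N\qquad\text{for all }a\in\mathcal{E}.$$
\end{proposition}

\begin{proof}
Let $N$ be large, and choose $u$ with $16N\leq2^u<32N$. Let $K$ be the set of the $M:=M_u\geq\phi(N)$ indices $k$ with $v_k=2^{-u}$. Put $\delta:=N^{-2}$ and $\ell_N:=2^{-10}\phi(N)/N$.

Fix $b\in\mathcal{E}_\delta$. For sample points $X=(X_1,\ldots,X_N)$, let $h$ be the prediction of $\mathcal{A}$ from the labels given by $\Omega_{\omega,b}$, and put
$$L_b(\omega,X):=\norm{h-\chi_{\Omega_{\omega,b}}}_{L^2(Q_n)}^2.$$
Let $U\subseteq K$ be the set of $k$ for which $R_k^b$ contains no sample point. It depends only on $X$, and $\mathbb{E}\abs{K\setminus U}\leq MN2^{-u}\leq M/16$. So the event $G:=\{\abs{U}\geq M/2\}$ has probability at least $7/8$.

Condition on $X\in G$ and on the bits $\omega_k$ with $k\notin U$. This determines the labels, and hence $h$. The bits $\omega_k$ with $k\in U$ remain independent fair coins. For $k\in U$, we have
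$$\int_{R_k^b}\big(h^2+(1-h)^2\big)\,d\lambda^n\geq2^{-u}/2.$$
We can therefore designate a value of $\omega_k$ that causes a loss of at least $2^{-u}/4$ on $R_k^b$. By \eqref{eq:hoeffding}, at least $\abs{U}/4\geq M/8$ of these bits take their designated value, except with probability $e^{-M/16}$. In that case $L_b\geq M2^{-u}/32\geq\ell_N$. Thus
$$\mathbb{P}_{\omega,X}\big(G\cap\{L_b<\ell_N\}\big)\leq e^{-M/16}.$$

By Markov's inequality, outside a set of $\omega$ of probability $8e^{-M/16}$ we have $\mathbb{P}_X(G\cap\{L_b<\ell_N\})\leq1/8$, and consequently
\begin{equation}\label{eq:threequarters}
\mathbb{P}_X\big(L_b(\omega,X)\geq\ell_N\big)\geq3/4.
\end{equation}
The probability that \eqref{eq:threequarters} fails for some $b\in\mathcal{E}_\delta$ is at most $8\abs{\mathcal{E}_\delta}e^{-\phi(N)/16}$. This is summable in $N$, since $\log\abs{\mathcal{E}_\delta}\lesssim\log^2N$ and $\phi(N)\gtrsim\log^5N$. So for almost every $\omega$, inequality \eqref{eq:threequarters} holds for all large $N$ and all $b\in\mathcal{E}_\delta$.

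Now let $a\in\mathcal{E}$, and choose $b\in\mathcal{E}_\delta$ within $\delta$ of $a$. By Lemma \ref{lem:family}(ii), the sets $\Omega_{\omega,a}$ and $\Omega_{\omega,b}$ give the same labels to all $N$ points with probability at least $1-1/N$. With probability at least $1/2$, this happens and also $L_b\geq\ell_N$. On that event the two predictions coincide, and for large $N$,
$$\norm{h-\chi_{\Omega_{\omega,a}}}_{L^2(Q_n)}^2\geq L_b/2-N^{-2}\geq\ell_N/4.$$
Hence $\mathcal{R}_N(\mathcal{A},\Omega_{\omega,a})\geq\ell_N/8$.
\end{proof}

Taking $a=a(\omega)$ proves Theorem \ref{thm:learn}(ii). It also proves the lower bound in (i). Indeed, if $\eps_N(\mathcal{H}_\phi)<2^{-13}\phi(N)/N$ for infinitely many $N$, then the maps $\mathcal{A}_N$ that witness this form an algorithm that contradicts (ii). It remains to prove the upper bound.

\begin{proposition}\label{prop:learnupper}
There is an algorithm $\mathcal{A}$ with $\mathcal{R}_N(\mathcal{A},\Omega_{\omega,a})\lesssim\phi(N)/N$ for all $N\geq2$, uniformly in $\omega$ and $a\in\mathcal{E}$.
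\end{proposition}

\begin{proof}
Let $\delta:=N^{-2}$. The first $\lfloor N/2\rfloor\geq N/3$ samples are used to form one candidate for each $b\in\mathcal{E}_\delta$. The candidate $H_b$ is the union of $\Omega[b]$ and of the regions $R_k^b$ that contain one of these samples with label $1$. The algorithm returns the characteristic function of the candidate with the fewest mistakes on the remaining samples.

Let $b$ be within $\delta$ of $a$. Except with probability $1/N$, the labels agree with those given by $\Omega_{\omega,b}$. In that case, $H_b\sd\Omega_{\omega,b}$ is contained in the union of the regions $R_k^b$ that received none of the first $\lfloor N/2\rfloor$ samples. Therefore
$$\mathbb{E}\,\lambda^n(H_b\sd\Omega_{\omega,a})\leq N^{-2}+N^{-1}+\sum_{u\geq1}M_u2^{-u}e^{-N2^{-u}/3}.$$
Write $s_u:=N2^{-u}$. Since $M_u\leq2\phi(2^u)\leq2\phi(N)\max\{1,s_u^{-1/2}\}$, the sum is at most
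$$\frac{2\phi(N)}{N}\sum_{u\geq1}\max\{s_u,\sqrt{s_u}\}\,e^{-s_u/3}\lesssim\frac{\phi(N)}{N}.$$
The last step uses that $(s_u)$ is a geometric progression with ratio $1/2$. Finally, apply Lemma \ref{lem:select} conditionally on the first part of the sample. The selection step at most doubles the error and adds $4\log\abs{\mathcal{E}_\delta}/N\lesssim\phi(N)/N$.
\end{proof}

This completes the proof of Theorem \ref{thm:learn}.

\begin{remark}\label{rem:countable}
Theorem \ref{thm:learn}(ii) fails in every o-minimal structure generated by countably many functions. This is the standard argument for non-uniform learnability \cite{BI}. There are countably many formulas, so the definable subsets of $Q_n$ form a countable union of definable collections $\mathcal{H}_k$. Each has a finite VC dimension $d_k$ \cite{Laskowski}. Given $N$, let $\mathcal{M}$ consist of the empty set and of $1/N$-nets of all $\mathcal{H}_k$ with $k+d_k\leq\log N$. By Theorem \ref{thm:haussler}, we can arrange $\log\abs{\mathcal{M}}\lesssim\log^2N$. Lemma \ref{lem:select} then gives one algorithm with risk $\mathcal{O}((\log N)^2/N)$ on every fixed definable set.
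\end{remark}

\subsection*{Future work}

Three questions are left open by the construction.

First, the threshold $(\log t)^5$ comes from the cost of evaluating the bumps and is not optimized. We do not determine which smaller rates occur.

Second, the difficulty of our sets is concentrated near the hyperplane $x_1=0$. We do not know whether one o-minimal structure can contain classes that are equally hard to learn near every point of their decision boundaries.

Third, $\mathcal{S}^*$ has no o-minimal expansion that contains all restricted analytic functions. Subtracting $a_{f_v}$ would make $f_v$ definable on $[0,1]$, and $\{f_v>0\}$ can have infinitely many components. It is natural to ask whether some o-minimal expansion of $\R_{\mathrm{an}}$ satisfies Corollary \ref{cor:norate}.

\end{document}
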